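# Box Branching for Finding the Best Integral Solutions of a Linear Program with Few Near-Optimal Vertices

Claude

*Autonomous unpublished manuscript*

## Abstract

Lindgren, Dimakis, and Klivans showed that the best integral point of a polytope in the unit cube can be found with $O(M)$ linear programs, where $M$ counts the vertices that are at least as good. We remove the restriction to the unit cube. Suppose that the polytope confines $n$ integer variables to $[0,K]$, and that $M$ vertices have cost within $2K-1$ integrality gaps of the LP optimum. Then best-first branch and bound lists all optimal solutions with $O(nK)\cdot M^{O(K^2\log n)}$ linear programs. For $K=1$ the hypothesis is theirs, and we retain their bound for the first solution.

We also show that the wider window and the larger exponent are needed. For fixed $K\ge2$ and polynomial $M$, any fixed window wider than $K$ gaps gives quasi-polynomial time, while a window of exactly $K$ gaps leaves the mixed-integer problem NP-hard. Under the Satisfiability Hypothesis, $\log n$ cannot be replaced by $\log^{1-\varepsilon}n$, even for a simplex in $[0,2]^n$, and $K^2$ cannot be replaced by $K^{2-\varepsilon}$ for mixed-integer programs.

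## 1 Introduction

Take an integer program and sort the vertices of its LP relaxation by cost. When the variables are binary, the integer optimum appears in this list. Lindgren, Dimakis, and Klivans [12, Theorem 2] proved that if it appears by position $M$, then branching on coordinates finds it with $O(M)$ linear programs. Does a short list of good vertices still make the program easy when the variables range over $\{0,1,\ldots,K\}$?

Such variables arise whenever a model involves counts or multiplicities. The proof in [12] does not apply to them, since it needs every branch to be a face of the polytope. Already in $[0,2]^n$, the constraint $x_i\le1$ can cut through the polytope and create vertices. Rewriting the variables in binary can also create exponentially many vertices.

**Our results:** We count the vertices in a *window* of costs that starts at the LP optimum and has width $\gamma$ times the integrality gap. The theorem of [12] is the case $K=\gamma=1$. Continuous variables are allowed unless we say otherwise.

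**Upper Bounds:** Suppose that the window of width $\gamma>K$ holds $M$ vertices, and put $\rho=(\gamma-K)/(\gamma-1)$. If $g$ of the $n$ integer variables are not binary, best-first branch and bound lists all optimal solutions with at most
$$1+2nK\,M^{\,1+2(K/\rho)^2\ln(2g+1)}$$
linear programs (Theorem 6). This holds for every choice of branching variables, and the algorithm need not know $M$ or $\gamma$. There may be exponentially many vertices outside the window. With a window that reaches correspondingly further, the bound also covers the next best solutions and the best integral vertices.

Inside the unit cube we retain the $O(M)$ bound for the first solution. We also show that, at the price of a factor $n$, it is enough to count the *roundings* of the good vertices, which can be exponentially fewer.

The closest earlier results are [12] and its sequel [13], which generalize work of Dimakis, Gohari, and Wainwright on LDPC decoding [7]. The sequel allows continuous variables and counts only the distinct patterns of zero, one, and fractional entries. Both papers require the integer variables to be binary.

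The algorithm we analyze is classical [11, 5], and our analysis combines a decomposition of the LP sublevel sets with two known ideas. Charging the nodes of a branching tree to its paths is an argument of Dey, Dubey, and Molinaro [6]. Replacing a convex combination by a small sample goes back to Maurey [15] and Althöfer [2].

Bhargava, Saraf, and Volkovich [4] used such sampling to show that a lattice polytope in $[0,K]^n$ with $M$ vertices *in total* has $M^{O(K^2\log n)}$ integer points. An example of Saptharishi in [4] shows that the logarithm is needed. Saraf and Varadarajan [16] studied the dependence on $K$, and Alon [1] proved the count tight in a wide range of parameters. These counting results involve neither an objective nor computational hardness.

**Hardness Results:** For $K\ge2$, the threshold $\gamma=K$ is exact: the problem is NP-hard for $\gamma=K$ with $M\le n$, and for $\gamma<K$ with $M=1$. The literal extension of the theorem of [12] to $[0,2]^n$ is also false unless P = NP. Above the threshold, the Satisfiability Hypothesis rules out lowering the power of either $\log n$ or $K/\rho$ in the exponent. For listing all optimal solutions with $K\ge3$, the worst-case exponent $(K/\rho)^2\log n$ is optimal up to an absolute constant, unconditionally.

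## 2 Definitions and Setup

Let $K$ be a positive integer, and let $P\subseteq[0,K]^n\times\mathbb R^p$ be a nonempty rational polytope, given by inequalities, with vertex set $V(P)$. Write $x(v)$ for the first $n$ coordinates of $v$. A *program* is
$$\min\{c^Tv: v\in P,\ x(v)\in\mathbb Z^n\}.$$
It is *pure* if $p=0$, and its encoding length is denoted by $\ell$. A coordinate $i\le n$ is *binary* if $v_i\le1$ throughout $P$. The other $g$ coordinates among the first $n$ are *general*.

A *solution* is an integer vector of the form $x(v)$ with $v\in P$. Its cost is the least value of $c^Tv$ among such $v$. We write $z_0$ for the optimal value of the LP and $z^*$ for that of the program, so the integrality gap is $z^*-z_0$.

**Definition.** For $\tau\ge z_0$ and $\gamma\ge1$, the *window* of width $\gamma$ is
$$W_\gamma(\tau)=\{v\in V(P): c^Tv\le z_0+\gamma(\tau-z_0)\}.$$
We put $M_\gamma(\tau)=|W_\gamma(\tau)|$ and $M_\gamma=M_\gamma(z^*)$.

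Thus $M_1$ is the parameter of [12], with ties counted. For $\gamma>K$ we put
$$\rho=\frac{\gamma-K}{\gamma-1},$$
and for $\gamma=K=1$ we put $\rho=1$. When $K\ge2$, the width $\gamma=2K-1$ gives $\rho=1/2$.

The *Satisfiability Hypothesis* (SH) of Stearns and Hunt [17] says that for no $\varepsilon>0$ can CNF formulas of length $L$ be decided in time $O(2^{L^{1-\varepsilon}})$. Such a formula converts to a 3-CNF with $O(L)$ variables. So SH rules out time $2^{O(r^{1-\varepsilon})}$ for 3-SAT with $r$ variables. We avoid the Exponential Time Hypothesis, whose refutation has been announced; see [14].

An algorithm *solves* a class of programs in a given time if it returns an optimal solution within that time on every feasible member. Our reductions handle infeasible instances by stopping the algorithm at the time bound and checking its output.

## 3 Programs with Few Near-Optimal Vertices

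We begin with the limits on any extension of [12] beyond the unit cube.

**Theorem 1.** *The following hold for every fixed $0<\varepsilon<1$.*

- *(a) For fixed $K\ge2$, it is NP-hard to solve programs with $M_K\le n$. For $1\le\gamma<K$, it is NP-hard to solve pure programs with $M_\gamma=1$.*
- *(b) It is NP-hard to solve pure programs in $[0,2]^n$ whose optimal solution is a vertex and which have $M_1\le n$.*
- *(c) Under SH, pure programs over a simplex in $[0,2]^n$ cannot be solved in time $n^{O(\log^{1-\varepsilon}n)}\,\mathrm{poly}(\ell)$.*
- *(d) Under SH, when $K$ and $\gamma>K$ are part of the input, programs cannot be solved in time $M_\gamma^{(K/\rho)^{2-\varepsilon}\,\mathrm{polylog}(n)}\,\mathrm{poly}(\ell)$. This remains true if we require $\gamma=2K-1$, or if we instead require $K=3$.*
- *(e) For fixed $K\ge3$ and rational $\gamma>K$, there are programs with arbitrarily large $n$ and $n/2\le M_\gamma\le n^6$ that have at least $M_\gamma^{(K/\rho)^2\log_2n/7200}$ optimal solutions.*

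The factor $K^2\log n$ in (e) agrees with Alon's count [1]. What (e) adds is the dependence on the window.

We use two conventions. First, if $f$ is an affine function with $|f|\le D$ on a polytope, where $D>0$, a *guard* for $f$ is a new integer variable equal to $1+f/(2D)$. It lies in $[1/2,3/2]$ and is integral exactly when $f=0$. Adding it maps the polytope to an affinely isomorphic one, so it imposes an equation on the solutions without creating vertices.

Second, for a nonempty polytope $Q=\{w\in[0,1]^h:Aw\le b\}$, we express $q\in\theta Q$ by the linear constraints $Aq\le\theta b$ and $0\le q\le\theta\mathbf 1$. Deciding whether $Q$ has a 0/1 point is NP-hard. We may assume that $Q$ is nonempty, since one LP checks this.

**Lemma 2.** *Let $K\ge2$, let $Q$ be as above, and let $U\subseteq[0,K]^h$ be a finite set of rational points. Let $a$ be an integer and $\Gamma>1$ a rational number. Put*
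$$m=\frac{a\Gamma}{\Gamma-1},\qquad \beta=\frac{\Gamma-K}{\Gamma-1},$$
*and suppose that $m\mathbf 1+\beta w\in\operatorname{conv}(U)$ for every 0/1 point $w$ of $Q$. Then we can construct in polynomial time a program with $n=2h+1$ whose solutions correspond bijectively to the 0/1 points of $Q$. If it is feasible, all its solutions are optimal and $M_\gamma=|U|$ for $1\le\gamma<\Gamma$.*

*Proof.* Start with the polytope
$$J=\Big\{(\lambda,\theta,q):\ \lambda\in\mathbb R^U_{\ge0},\ \ \theta\ge0,\ \ \sum_{u\in U}\lambda_u=1-\theta,\ \ q\in\theta Q\Big\}$$
and the cost $\theta$. A point with $0<\theta<1$ is a proper convex combination of $(\lambda/(1-\theta),0,0)$ and $(0,1,q/\theta)$. Hence $J$ has $|U|$ vertices of cost $0$, and all its other vertices have cost $1$.

Add the integer variables $\xi=\sum_u\lambda_uu+Kq$, which lie in $[0,K]^h$. Add guards for $\Gamma\theta-1$ and for the $h$ entries of $\xi-a\mathbf 1-\Gamma q$. The resulting polytope is affinely isomorphic to $J$.

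At a feasible point of the program, $\theta=1/\Gamma$, and $w=\Gamma q=\xi-a\mathbf 1$ is an integral point of $Q$. Conversely, given a 0/1 point $w$ of $Q$, take $\theta=1/\Gamma$ and $q=w/\Gamma$. By assumption we can choose $\lambda$ so that
$$\sum_u\lambda_uu=(1-1/\Gamma)(m\mathbf 1+\beta w)=a\mathbf 1+(1-K/\Gamma)w.$$
Then $\xi=a\mathbf 1+w$ and all guards equal $1$.

Finally, $z_0=0$ and $z^*=1/\Gamma$. For $\gamma<\Gamma$, the window therefore contains exactly the vertices of cost $0$. ∎

*Proof of Theorem 1(a).* Take $a=0$ and assume $h\ge2$. For the first claim, let $U=\{0,e_1,\ldots,e_h\}$ and $\Gamma=(Kh-1)/(h-1)>K$. Then $\beta=1/h$, so Lemma 2 applies and gives $M_K=h+1$.

For the second claim, let $U=\{0\}$ and $\Gamma=K$, so that $\beta=0$. Now $q=\xi/K$, the variable $\theta$ is an affine function of its guard, and $\lambda=1-\theta$. Substituting these expressions makes the program pure. ∎

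*Proof of Theorem 1(b).* As in the vertex enumeration reduction of Khachiyan et al. [10], we introduce one easy vertex per variable. Consider the polytope of all $(\theta,w,\mu)$ with
$$\theta\ge0,\qquad w\in\theta Q,\qquad \mu_i\ge|2w_i-\theta|\ \ (i\le h),\qquad \theta+\frac1h\sum_i\mu_i=2.$$
Its vertices with $\theta=0$ are the $h$ points $d_i=(0,0,2he_i)$.

Suppose that a point $v$ has $\theta>0$ and $\mu_i>|2w_i-\theta|$ for some $i$. Then $(1+\eta)v-\eta d_i$ is feasible for all sufficiently small $|\eta|$, so $v$ is not a vertex. Every vertex with $\theta>0$ therefore has $\mu_i=|2w_i-\theta|\le\theta$ for all $i$. This forces $\theta\ge1$, with equality exactly when $w$ is a 0/1 point of $Q$ and $\mu=\mathbf 1$. Conversely, every such point $(1,w,\mathbf 1)$ is determined by its tight constraints and is a vertex.

Replace each coordinate $\mu_i$ by $1+(\mu_i-1)/(2h)$. This lies in $(0,2)$ and is integral exactly when $\mu_i=1$. We obtain a polytope in $[0,2]^{2h+1}$ whose integer points are exactly its vertices with $\theta=1$.

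Use the cost $\theta+\delta\sum_i2^{-i}w_i$, where $\delta>0$ is smaller than $\theta-1$ at every vertex with $\theta>1$. Cramer's rule supplies such a $\delta$ of polynomial encoding length. The integral vertices now have distinct costs, and only $d_1,\ldots,d_h$ precede the best one. Hence $M_1=h+1$. ∎

*Proof of Theorem 1(c).* We use a face of the Hadamard simplex, whose integer points were characterized in [16]. We include the short argument that we need.

Given a 3-CNF with $r$ variables, put $t=\lceil\sqrt r\rceil$ and divide the variables into $t$ blocks of size $t$, padding if necessary. Let $G=\mathbb F_2^{3t}\times\mathbb F_2^{3t}$. Denote the basis of the first factor by $e_{j,k}$, for $j\le t$ and $k\le3$. View the second factor as triples $y=(y_1,y_2,y_3)$ of $t$-bit words. Let $T$ consist of the pairs $(u,y)\in G$ that obey these rules:

1. If $u=0$, then $y=0$.
2. If $u=e_{j,k}$, then both words other than $y_k$ are zero.
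3. If $u=e_{j_1,1}+e_{j_2,2}+e_{j_3,3}$, read $y_k$ as an assignment to block $j_k$. Words assigned to the same block must agree, and every clause whose variables lie in these blocks must be satisfied.

The formula is satisfiable if and only if $T$ contains the graph of a linear map $f:\mathbb F_2^{3t}\to\mathbb F_2^{3t}$. Indeed, given a satisfying assignment, let $f(e_{j,k})$ carry its $j$th block in position $k$ and zeros elsewhere. Conversely, by rule 2, $f(e_{j,k})$ carries some word $\alpha_{j,k}$ in position $k$ and zeros elsewhere. Rule 3 with $j_1=j_2=j_3$ shows that $\alpha_{j,k}$ does not depend on $k$. Every clause meets at most three blocks, so rule 3 also shows that these words satisfy the formula.

Map each $\omega\in T$ to a point with a coordinate $1+\chi(\omega)$ for every character $\chi:G\to\{\pm1\}$. Add a guard coordinate $1+\chi(\omega)/2$ for every nontrivial character that depends only on $u$. By orthogonality of characters, these points are affinely independent. They span a simplex $P\subseteq[0,2]^n$ with $2^{6t}\le n\le2^{6t+1}$, whose inequalities can be computed in time $\mathrm{poly}(n)$ by Gaussian elimination. Take $c=0$.

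A point of $P$ corresponds to a probability distribution $\pi$ on $T$. It is integral exactly when every character has mean in $\{-1,0,1\}$ and every guarded character has mean $0$. The latter condition says that $u$ is uniform. The uniform distribution on the graph of a linear map has both properties.

Conversely, let $\pi$ have both properties, and let $E$ be the affine span of its support over $\mathbb F_2$. A character of mean $\pm1$ is constant on the support, and hence on $E$. A character of mean $0$ is nonconstant on $E$, and hence averages to $0$ over $E$. By Fourier inversion, $\pi$ is uniform on $E$, so $E\subseteq T$. Since $u$ is uniform, $E$ projects onto the first factor. Rule 1 then gives $0\in E$. So $E$ is a subspace, and it contains the graph of a linear map.

Thus the program is feasible exactly when the formula is satisfiable. Since $\log n=O(\sqrt r)$, the running time in (c) would decide 3-SAT in time $2^{O(r^{1-\varepsilon/2})}$. ∎

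For the last two parts, we need a small set of sign vectors with a large convex hull. Random sign vectors are known to have this property [8]. We give an explicit set using the fourth moment method [3].

**Lemma 3.** *Let $K\ge3$, let $\gamma>K$ be rational, and let $Q\subseteq[0,1]^{t\times H}$ be a nonempty rational polytope. Suppose that every 0/1 point of $Q$ has at most $\max\{1,(K/\rho)^2/300\}$ ones in each row. Then Lemma 2 applies with some $\Gamma>\gamma$ and an explicit set $U$ satisfying $tH<|U|\le2^t(2H)^4$.*

*Proof.* Take a field of characteristic two with between $H$ and $2H$ elements. Evaluate a uniformly random polynomial of degree at most three at $H$ distinct points, and turn the first bit of each value into a sign. This gives a vector $s\in\{\pm1\}^H$ of four-wise independent uniform signs, with at most $(2H)^4$ possible values.

For $y\in\mathbb R^H$, the variable $Z=\langle y,s\rangle$ satisfies $\mathbb EZ^2=\|y\|_2^2$ and $\mathbb EZ^4\le3\|y\|_2^4$. Hölder's inequality gives $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$. Also $y_i=\mathbb E[s_iZ]$. Hence
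$$\mathbb E|Z|\ge\max\{\|y\|_2/\sqrt3,\ \|y\|_\infty\}.$$

Let $C$ be the convex hull of the matrices $\sigma s^T$, over all $\sigma\in\{\pm1\}^t$ and all possible $s$. For a matrix $Y$ with rows $Y_j$,
$$\max_{X\in C}\langle Y,X\rangle=\max_s\sum_j|\langle Y_j,s\rangle|\ \ge\ \sum_j\max\{\|Y_j\|_2/\sqrt3,\ \|Y_j\|_\infty\}.$$
By the separation theorem, $C$ contains every matrix in which each row has Euclidean norm at most $1/\sqrt3$ or $1$-norm at most $1$. In particular, $C$ is full-dimensional.

Choose $\Gamma=2\gamma-K$ and $a=\lfloor K/3\rfloor$. Then $a\ge\max\{1,K/5\}$ and $0<\beta\le\min\{1,2\rho\}$. Since $\Gamma>3$, we also have $a\le m\le3a/2$. The matrices $m\mathbf 1+a\sigma s^T$ therefore have entries in $[0,K]$. Let $U$ be the set of these matrices. Its size is in the stated range.

Let $w$ be a 0/1 point of $Q$. A row of $(\beta/a)w$ with at most one nonzero entry has $1$-norm at most $1$. Any other row has Euclidean norm at most
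$$\frac{10\rho}{K}\cdot\frac{K/\rho}{\sqrt{300}}=\frac1{\sqrt3}.$$
Thus $(\beta/a)w\in C$, which means that $m\mathbf 1+\beta w\in\operatorname{conv}(U)$. ∎

*Proof of Theorem 1(d).* Let $Q\subseteq[0,1]^r$ be the usual relaxation of a 3-CNF, with one inequality per clause. Put $d=\lceil9\sqrt r\rceil$. Choose either $K=d$ and $\gamma=2K-1$, or $K=3$ and $\gamma=3+1/d$. Then $K/\rho$ equals $2d$ or $3(2d+1)$, respectively. In both cases $300r\le(K/\rho)^2=O(r)$.

Lemma 3 with $t=1$ and $H=r$ gives, in polynomial time, a program with $n=2r+1$ that is feasible exactly when the formula is satisfiable. When feasible, it has $M_\gamma\le32r^4$. The running time in (d) would be $2^{r^{1-\varepsilon/2}\,\mathrm{polylog}(r)}$, contradicting SH. ∎

*Proof of Theorem 1(e).* Put $k=\max\{1,\lfloor(K/\rho)^2/300\rfloor\}$, so that $k\ge(K/\rho)^2/600$, and let $H=k2^t$. Divide each row into $k$ blocks of $2^t$ entries, and let $Q$ require every block to sum to $1$. Lemma 3 gives a program with $2^{kt^2}$ optimal solutions. For large $t$ we have $2^t\le n\le2^{2t}$ and $n/2\le M_\gamma\le2^{6t}$. Hence $M_\gamma\le n^6$ and $2^{kt^2}\ge M_\gamma^{k\log_2n/12}$. ∎

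## 4 Finding the best integral solutions in a box

We now show that any window wider than the one in Theorem 1(a) suffices. Algorithm 1 is best-first branch and bound, continued past the first solution. For $K=1$, its run up to the first output is the Coordinate Branching Algorithm of [12].

**Algorithm 1** Box Branching

> **Input:** a program with $P\subseteq[0,K]^n\times\mathbb R^p$
>
> A branch $(v,l,u)$ consists of integer bounds $l,u$ and an optimal vertex $v$ of the LP restricted to $l\le x\le u$.
>
> $B\leftarrow\{\text{the branch with } l=0,\ u=K\mathbf 1\}$
>
> **while** $B$ is nonempty:
> 1. Remove from $B$ a branch $(v,l,u)$ of least cost $c^Tv$.
> 2. If $x(v)$ is integral and has not been output, output it.
> 3. If $l\ne u$, choose $i$ and an integer $j$ with $l_i\le j<u_i$. When $x(v)$ is not integral, choose $i\le n$ with $v_i$ fractional and $j=\lfloor v_i\rfloor$. Split the branch by $x_i\le j$ and $x_i\ge j+1$, and add the feasible children to $B$.

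Outside the unit cube, a split need not eliminate any vertex of $P$, so we measure progress by distance. Call two points $v,v'$ *separated* if $|v_i-v'_i|\ge1$ for some $i\le n$. Let $\nu(\tau)$ be the largest number of pairwise separated points of $P$ with cost at most $\tau$.

The algorithm maintains four invariants:

1. If neither of two branches is an ancestor of the other, their points are separated by the split at their last common ancestor.
2. Between iterations, every solution not yet output lies in the box of a branch in $B$.
3. The costs of the removed branches never decrease.
4. The quantity $\sum_i(u_i-l_i)$ drops by at least one from parent to child.

**Lemma 4.** *Algorithm 1 outputs the solutions in order of cost. It has output all those of cost at most $\tau$ after solving at most $1+2nK\,\nu(\tau)$ linear programs.*

*Proof.* When $x(v)$ is output, its cost is $c^Tv$, because the branch contains every point of $P$ with those integer coordinates. The order now follows from invariant 3.

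Consider the initial part of the run in which the removed branches have cost at most $\tau$. By invariant 2, every solution of cost at most $\tau$ is output during this part. The branches removed form a rooted tree, which has at most $\nu(\tau)$ leaves by invariant 1. By invariant 4, at most $nK$ branches on any path from the root are split. Hence there are at most $nK\,\nu(\tau)$ splits. Each costs two linear programs, and the root costs one. ∎

To bound $\nu(\tau)$, we label every point of low cost by a few vertices of the window, so that separated points receive different labels.

**Lemma 5.** *Let $\gamma>K$ or $\gamma=K=1$. Put $M=M_\gamma(\tau)$ and $N=1+\lfloor2(K/\rho)^2\ln(2g+1)\rfloor$. Then*
$$\nu(\tau)\le\binom{M+N-1}{N}.$$

*Proof.* Write $W=W_\gamma(\tau)$. For each $v\in P$ with $c^Tv\le\tau$, fix a convex decomposition $v=\sum_w\lambda_ww$ into vertices of $P$. Its cheapest vertex of positive weight has cost at most $\tau$, and so belongs to $W$. We label $v$ by a multiset of $N$ vertices of $W$, each of positive weight in this decomposition.

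If $g=0$, then $N=1$ and we take any such vertex.

Suppose that $g>0$, so that $\gamma>K$. Let $\theta$ be the total weight outside $W$. Every vertex has cost at least $z_0$, so
$$\theta\gamma(\tau-z_0)\le c^Tv-z_0\le\tau-z_0.$$
This gives $\theta\le1/\gamma$ when $\tau>z_0$. When $\tau=z_0$, every vertex of positive weight is optimal and $\theta=0$. Put $a=\frac1{1-\theta}\sum_{w\in W}\lambda_ww$. Since $1-\theta\ge1-1/\gamma$, the vector $v-(1-1/\gamma)a$ is a nonnegative combination of vertices with total weight $1/\gamma$. Therefore
$$v=\Big(1-\frac1\gamma\Big)a+\frac1\gamma\,b\qquad\text{for some } b\in P. \tag{1}$$

Draw $N$ independent vertices of $W$ with probabilities $\lambda_w/(1-\theta)$, and let $\hat a$ be their average. For $i\le n$, their $i$th coordinates lie in $[0,K]$ and have mean $a_i$. Hoeffding's inequality [9] gives
$$\Pr\big[|\hat a_i-a_i|\ge\rho/2\big]\le2\exp\Big(-\frac{N\rho^2}{2K^2}\Big)\le\frac2{2g+1}.$$
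By a union bound, some sample has $|\hat a_i-a_i|<\rho/2$ in all $g$ general coordinates. We take it as the label of $v$.

Now suppose that $v$ and $v'$ have the same label. They cannot be separated in a binary coordinate $i$. If they were, say with $v_i=0$ and $v'_i=1$, then every vertex in the label of $v$ would have $w_i=0$ and every vertex in the label of $v'$ would have $w_i=1$.

In a general coordinate $i$, the common label gives $|a_i-a'_i|<\rho$. By (1),
$$|v_i-v'_i|<\Big(1-\frac1\gamma\Big)\rho+\frac K\gamma=1.$$
Thus separated points have different labels. There are $\binom{M+N-1}{N}$ multisets of $N$ elements of $W$. ∎

Two further observations apply when $K=1$. Say that a vertex $w$ *rounds to* $y\in\{0,1\}^n$ if $y$ agrees with every integral entry of $x(w)$. Let $R(\tau)\le M_1(\tau)$ be the least size of a set containing a rounding of each vertex in $W_1(\tau)$. In the proof of Lemma 5, the labels of separated points have entries $0$ and $1$ in some common coordinate, so they have no common rounding. Hence $\nu(\tau)\le R(\tau)$.

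Second, we recall the argument of [12] for the first output. Every branch is a face of $P$, so the points removed up to and including the first output belong to $W_1(z^*)$. They are distinct, by invariant 1 and because a fractional point is excluded from both children. So at most $M_1-1$ splits precede the first output. Together with Lemmas 4 and 5, this proves our main theorem.

**Theorem 6.** *Consider a program with $P\subseteq[0,K]^n\times\mathbb R^p$ and $g$ general coordinates. Let $\tau\ge z_0$, let $\gamma>K$ or $\gamma=K=1$, and put*
$$M=M_\gamma(\tau),\qquad N=1+\big\lfloor2(K/\rho)^2\ln(2g+1)\big\rfloor.$$
*For any choice of splits, Algorithm 1 lists all solutions of cost at most $\tau$, in order of cost, using at most*
$$1+2nK\binom{M+N-1}{N}\ \le\ 1+2nK\,M^N$$
*linear programs. In particular, $\gamma=2K-1$ gives $N\le1+8K^2\ln(2g+1)$ for every $K\ge1$.*

*If $K=1$, the number of linear programs is also at most $1+2nR(\tau)$. If in addition the program is feasible, an optimal solution is output after at most $2M_1-1$ linear programs.*

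The bound in terms of $R$ can be exponentially smaller than those of [12, 13]. For example, minimize $-x_1$ over $\{x:0\le x_i\le x_1\le1/2\text{ for all }i\}$. There are $2^{n-1}$ fractional vertices ahead of the integer optimum, all with different patterns, and all of them round to $0$. The worst-case dependence of our bound on $M_1$ remains linear.

By choosing $\tau$, and testing the rank of the tight constraints at each output when vertices are wanted, we extend [12, Corollary 3].

**Corollary 7.** *Fix $K$ and $\gamma>K$, and let $\tau$ be the cost of the $L$th best solution. If $M_\gamma(\tau)=\mathrm{poly}(n)$, the $L$ best solutions can be found in time $n^{O(\log n)}\,\mathrm{poly}(\ell)$. If $M_\gamma(\tau)=O(\log n)$, they can be found in polynomial time. For pure programs, both statements also hold with "integral vertex" in place of "solution".*

Here $N=O(\log n)$, and the polynomial case follows from $\binom{M+N-1}{N}\le2^{M+N}$.

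In particular, for fixed $K\ge2$, integer programming over a simplex in $[0,K]^n$ takes time $n^{O(\log n)}\,\mathrm{poly}(\ell)$, and Theorem 1(c) nearly matches this under SH. The optimal solutions in parts (c) and (d) of that theorem need not be vertices. We leave open whether polynomial time is possible for fixed $\gamma>K\ge2$ when $M_\gamma$ is polynomial and the optimal solution is also promised to be a vertex.
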